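\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\emd}{\mathrm{em}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\Rpt}{R_{\mathrm{pt}}}
\newcommand{\stay}{\texttt{stay}}
\newcommand{\match}{\texttt{match}}
\newcommand{\level}{\texttt{level}}
\newcommand{\sample}{\texttt{sample}}
\newcommand{\refresh}{\texttt{refresh}}

\title{\textbf{The Exact Competitive Ratio of Online Surge Pricing with Unit Distances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Fiat, Mansour and Shultz model surge pricing as an online problem. A unit of supply moves among $k$ locations, and social welfare is the demand served less the distance travelled. For unit distances they proved that the optimal competitive ratio is $\Theta(1/\sqrt k)$. We ask how far their bounds can be improved, keeping unit distances throughout.

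We show that the optimal ratio is exactly $(2n+1)/(k+n(n+1))$, where $n=\lfloor\sqrt k\rfloor$. For perfect squares this is $1/\sqrt k$. The impossibility result holds for randomized algorithms with direct control of the fleet. The matching algorithm is deterministic, and each of its moves is an equilibrium, not necessarily the only one, under surge prices in $\{0,1\}$.

Suppose that no location holds more than $1/\rho$ of the demand and that the average drift is at most $\delta$. Then the optimal ratio is $\Theta(\sqrt\lambda)$, where $\lambda=\max\{\rho/k,1-\delta\}$. It is always at least $\sqrt{\lambda/2}$, and this is asymptotically exact when $\lambda\to0$ and $\lambda k\to\infty$.

When the demand of each step sits at a single location, we find the exact ratio for every $k$ and $\delta$. For arbitrary demand with small drift we narrow the known gap but do not close it.

\section{Introduction}

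A ride sharing platform uses surge prices to draw drivers towards passengers. When the drive to a passenger costs as much as the ride is worth, relocating a driver pays off only if more demand appears there later. The platform must therefore guess where demand will return.

Fiat, Mansour and Shultz \cite{FMS} formalized this as an online problem. At every step a unit of demand is spread over $k$ locations. The platform sees it, rearranges a unit of supply, and collects the demand served less the cost of moving. Their main online results concern the metric in which all distances are $1$, and this is the only metric we consider.

If the demand at a location never exceeds $1/\rho$, they achieve a $\frac1{2e}\sqrt{\rho/k}$ fraction of the optimal welfare, and they prove that $O(\sqrt{\rho/k})$ is the most one can achieve. If consecutive demand vectors are at average total variation distance $\delta$ (the \emph{drift}), they place the optimal ratio between $1-\delta$ and $1-\delta/4$.

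\subsection{Streets, Avenues, and the Exact Ratio}

Let $k=n^2$ and label the locations by the cells of an $n\times n$ array. Distances remain $1$. Let the demand visit, one location per step, all of a random row, then all of a random column, then a random row, and so on. Each new line is entered where it crosses the previous one.

When a line begins, an online algorithm has in expectation $1/n$ of its supply on it. Supply that arrives later only recovers its travel cost. An offline algorithm waits at each crossing and earns $1$ per line. So no online algorithm beats $1/\sqrt k$.

We prove that this example is the worst possible, and we find its counterpart for every $k$. For real $x\ge1$ define
\[
c(x)=\frac{2n+1}{x+n(n+1)},\qquad n=\lfloor\sqrt x\rfloor .
\]
The function $1/c(x)$ interpolates $\sqrt x$ linearly between consecutive perfect squares, and $1\le c(x)\sqrt x\le 3/\sqrt8$.

Our main result (Theorem~\ref{thm:main}) is that \emph{the optimal competitive ratio on $k$ locations at unit distances is exactly $c(k)$}. For $k=2,3,4,5$ it is $\frac34,\frac35,\frac12,\frac5{11}$. The algorithm handles arbitrary fractional demand and needs no additive constant. Its moves are equilibria of suitable surge prices, though those prices may have other equilibria as well.

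\subsection{Restricted Drift and Dispersed Demand}

The two restrictions studied in \cite{FMS} are governed by a single parameter, $\lambda=\max\{\rho/k,1-\delta\}$.

\begin{itemize}
\item If the demand of each step is at one location, the optimal ratio is exactly $c(\min\{k,1/(1-\delta)\})$ (Theorem~\ref{thm:point}). For such demand, a bound on the drift is worth exactly as much as a reduction to $1/(1-\delta)$ locations.
\item For general demand the optimal ratio lies between $\sqrt{\lambda/2}$ and $3\sqrt\lambda$. It is $(1+o(1))\sqrt{\lambda/2}$ when $\lambda\to0$ and $\lambda k\to\infty$ (Theorem~\ref{thm:dispersed}). Thus the constant $\frac1{2e}$ can be raised to $\frac1{\sqrt2}$, and no larger constant works for all $\rho$ and $k$. For large drift, the guarantee $1-\delta$ improves to order $\sqrt{1-\delta}$.
\item For $\delta\le0.618$ and sufficiently many locations, no algorithm achieves $1-0.345\,\delta$ on arbitrary demand (Theorem~\ref{thm:small}). The best guarantee we have for small drift is $1-\delta/2-O(\delta^2)$.
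\end{itemize}

\subsection{Related Work}

The closest work is \cite{FMS}, and we know of no earlier exact ratio for its online model. We borrow two of its ideas: combining a stationary fleet with one that occasionally follows the demand, and replacing a location by a group of locations to handle $\rho>1$. Its main impossibility proof applies the birthday paradox to independent uniform requests. Our exact bound uses dependent requests. Our bound for dispersed demand runs many independent copies of their sequence, which the offline algorithm serves from a shared fleet.

Minimizing the welfare \emph{lost} is an instance of smoothed online optimization. Zhang, Jiang, Lu and Yang \cite{ZJLY} show that always moving to the minimizer is $\max\{1,2/\alpha\}$-competitive for $\alpha$-polyhedral costs. In the present model their argument gives the ratio $(1-\delta)/(1-\delta/2)$. We recover this bound as a special case and do not claim it as new.

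Recent work on the online $k$-taxi problem \cite{CHP} minimizes travel when every request must be served. Work on repositioning under censored demand \cite{JSS} measures regret. Neither addresses the welfare ratio studied here.

Several of our tools are classical. Rows and columns are a standard source of intersecting sets of size $O(\sqrt k)$ in quorum systems \cite{Maekawa,NW}. We also use phases in the spirit of marking algorithms \cite{FKLMSY}, reservoir sampling \cite{Vitter}, and Yao's principle \cite{Yao}.

\section{Model and Notation}

Let $V$ be a set of $k\ge2$ vertices, with $\ell_{ij}=1$ for all $i\ne j$. For nonnegative vectors, $x\wedge y$ and $x\vee y$ are the coordinatewise minimum and maximum. We write $x(S)=\sum_{i\in S}x_i$, $|x|=x(V)$, and $(\cdot)_+$ for the positive part.

Supply and demand vectors are probability vectors on $V$. The earthmover distance between two of them is
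\[
\emd(s,s')=|(s'-s)_+|=1-|s\wedge s'|.
\]
At time $t=1,\dots,T$ an online algorithm sees the demand $d^t$ and then chooses the supply $s^t$. As in \cite{FMS}, the initial placement $s^1$ is free.

\begin{definition}
The \emph{social welfare} is $\sw=\sum_t w_t$, where
\[
w_1=|s^1\wedge d^1|,\qquad w_t=|s^t\wedge d^t|-\emd(s^{t-1},s^t)\quad(t\ge2).
\]
Its maximum over all supply sequences is $\opt$. The \emph{total drift} of the demand is $\dr=\sum_{t\ge2}\emd(d^{t-1},d^t)$.
\end{definition}

A \emph{point demand} places all its mass on one vertex, and we say that it \emph{requests} that vertex.

\begin{definition}
Let $1\le\rho\le k$ and $0<\delta\le1$. Then $R(k,\rho,\delta)$ is the supremum, over randomized online algorithms that know these parameters, of $\inf\E[\sw]/\opt$. The infimum is over demand sequences of any length with all $d^t_i\le1/\rho$ and $\dr\le\delta T$. The unrestricted ratio is $R(k)=R(k,1,1)$. The ratio for sequences of point demands with $\dr\le\delta T$ is $\Rpt(k,\delta)$.
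\end{definition}

\subsection{Surge Prices}

Under surge prices $r$, a taxicab that goes from $i$ to $j$ has utility $r_j\min\{1,d^t_j/s^t_j\}-\ell_{ij}$, where the first term is zero if $r_j=0$. The move from $s^{t-1}$ to $s^t$ is a \emph{passenger-taxicab equilibrium} \cite{FMS} if every minimum cost flow between them sends each taxicab to a best response.

Our impossibility results allow the algorithm to choose any supply. All our algorithms satisfy the hypothesis of the next lemma.

\begin{lemma}\label{lem:prices}
Let $I=\{j:s^t_j>s^{t-1}_j\}$, and suppose that $s^t_j\le d^t_j$ for all $j\in I$. Then the move to $s^t$ is an equilibrium under the prices $r=1$ on $I$ and $r=0$ elsewhere.
\end{lemma}

\begin{proof}
A minimum cost flow moves taxicabs only from $V\setminus I$ to $I$. A taxicab in $I$ gets $1$ by staying, which is the largest possible utility. Any other taxicab gets $0$ by staying or by going to $I$, and $-1$ otherwise.
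\end{proof}

\subsection{Basic Facts}

We use two algorithms of \cite{FMS}. Algorithm \stay{} keeps $1/k$ at each vertex, and \match{} sets $s^t=d^t$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For $t\ge2$ we have $w_t\le|s^{t-1}\wedge d^t|$, with equality if $s^t\in\{s^{t-1},d^t\}$.
\item[(b)] If all $d^t_i\le1/\rho$, then \stay{} earns at least $\rho T/k$. If $\dr\le\delta T$, then \match{} earns at least $(1-\delta)T$.
\item[(c)] Merging vertices, by adding their supplies and their demands, does not decrease any $w_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum $\min\{s^t_i,d^t_i\}\le\min\{s^{t-1}_i,d^t_i\}+(s^t_i-s^{t-1}_i)_+$ over $i$. The equality cases follow by substitution. For (b), note that $\min\{1/k,d^t_i\}\ge(\rho/k)d^t_i$, and that \match{} earns $T-\dr$. For (c), merging does not decrease $|x\wedge y|$.
\end{proof}

By (c), an upper bound on the welfare of all online algorithms remains valid if we add unused vertices, or split each vertex into parts that share its demand equally.

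The next lemma lets us specify the position of only part of the fleet.

\begin{lemma}\label{lem:targets}
Let $u^1,u^2,\dots$ be nonnegative vectors with $|u^t|\le1$, and let $s^1\ge u^1$ be a supply vector. One can choose supplies $s^t\ge u^t$ online so that a coordinate increases only when it is raised to $u^t_i$. For $t\ge2$ they satisfy
\[
w_t\ge|u^t\wedge d^t|-|(u^t-u^{t-1})_+|.
\]
\end{lemma}

\begin{proof}
Choose any $s^t$ of total mass $1$ with $u^t\le s^t\le s^{t-1}\vee u^t$. Then $(s^t-s^{t-1})_+=(u^t-s^{t-1})_+\le(u^t-u^{t-1})_+$.
\end{proof}

Finally, we state Yao's principle in a form that tolerates a small excess of drift.

\begin{lemma}\label{lem:yao}
Consider a random demand sequence of finite expected length with all $d^t_i\le1/\rho$. If every deterministic online algorithm has $\E[\sw]\le X$, then
\[
R(k,\rho,\delta)\le\frac{X+1+\E[(\dr-\delta T)_+]/\delta}{\E[\opt]}.
\]
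If the sequence consists of point demands, the same bound holds for $\Rpt(k,\delta)$.
\end{lemma}

\begin{proof}
Append $\lceil(\dr-\delta T)_+/\delta\rceil$ copies of the last demand. The new sequence obeys the drift bound, its optimum is no smaller, and each added step earns at most $1$. Now average the guarantee of any randomized algorithm over the sequence.
\end{proof}

\section{The Optimal Competitive Ratio for Social Welfare}

In this section we prove that $R(k)=c(k)$. Throughout, $n=\lfloor\sqrt k\rfloor$ and $c=c(k)$.

Proof overview: We bound the optimum by means of a vector that records recent demand and is occasionally reset (Lemma~\ref{lem:record}). Our algorithm keeps a small reserve at every vertex and places additional supply according to such a record. Up to a telescoping term, it earns in every step a $c$ fraction of that step's contribution to the bound (Lemma~\ref{lem:step}). We then extend the row and column example to all $k$ (Lemma~\ref{lem:hard}).

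\subsection{An Upper Bound on the Optimal Welfare}

\begin{definition}
A \emph{record} is a sequence of nonnegative vectors with $m^1=d^1$, in which each time $t\ge2$ is designated as one of the following:
\begin{itemize}
\item a \emph{join}, where $m^t=m^{t-1}\vee d^t$;
\item a \emph{reset}, where $m^t\ge m^{t-1}\wedge d^t$.
\end{itemize}
The \emph{charge} $a_t$ is $|m^{t-1}\wedge d^t|$ at a join and $1$ at a reset.
\end{definition}

\begin{lemma}\label{lem:record}
For every record, $\opt\le1+\sum_{t\ge2}a_t$.
\end{lemma}

\begin{proof}
Fix a supply sequence and let $\Phi_t=1-|s^t\wedge m^t|\ge0$. Then $w_1+\Phi_1=1$. For $t\ge2$ write $s=s^t$, $d=d^t$ and $m=m^{t-1}$. Since $|s^{t-1}\wedge m|\le|s\wedge m|+\emd(s^{t-1},s)$,
\begin{align*}
w_t+\Phi_t-\Phi_{t-1}&\le|s\wedge d|+|s\wedge m|-|s\wedge m^t|\\
&=|s\wedge(m\vee d)|+|s\wedge m\wedge d|-|s\wedge m^t|.
\end{align*}
At a join the first and third terms cancel, leaving at most $|m\wedge d|$. At a reset the second term is at most the third, leaving at most $1$. Sum over $t$.
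\end{proof}

\subsection{An Optimal Online Algorithm}

Let $b=1/(k+n(n+1))$, so that $c=(2n+1)b$. For a nonnegative vector $x$ define
\[
\beta(x)=\sum_i\min\{x_i,b\},\qquad L(x)=\max\{b,\;c+b-\beta(x)\}.
\]
Note that $L$ is nonincreasing in $x$. Algorithm \level{} works as follows.

\begin{enumerate}
\item Set $m^1=d^1$. At time $t\ge2$, check whether some coordinate of $m^{t-1}\wedge d^t$ exceeds $L(m^{t-1}\vee d^t)$. If so, reset to $m^t=m^{t-1}\wedge d^t$. Otherwise join.
\item Set the target $u^t_i=\max\{b,\min\{m^t_i,L(m^t)\}\}$.
\item Choose a supply vector $s^1$ with $u^1_i\le s^1_i\le\max\{b,d^1_i\}$ for all $i$. Afterwards follow the targets as in Lemma~\ref{lem:targets}.
\end{enumerate}

The following lemma shows that step 3 can be carried out and that Lemma~\ref{lem:prices} applies to it.

\begin{lemma}\label{lem:feasible}
For all $t$ we have $|u^t|\le1$. If $u^t_i>u^{t-1}_i$, then $u^t_i\le d^t_i$.
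\end{lemma}

\begin{proof}
Suppose that exactly $h$ coordinates of $m^t$ exceed $b$. All other coordinates have target $b$. Also $\beta(m^t)\ge hb$, so $L(m^t)-b\le(2n+1-h)_+b$. As $h$ is an integer,
\[
|u^t|\le kb+h(2n+1-h)_+b\le kb+n(n+1)b=1.
\]
If $u^t_i>u^{t-1}_i$, then $u^t_i>b$, and hence $u^t_i\le m^t_i$. At a reset, $m^t_i\le d^t_i$. At a join, $L$ does not increase, so $m_i$ must have increased, which means that $m^t_i=d^t_i$.
\end{proof}

\begin{lemma}\label{lem:step}
For $t\ge2$, algorithm \level{} earns $w_t\ge c\,a_t+\beta(m^t)-\beta(m^{t-1})$.
\end{lemma}

\begin{proof}
Write $m=m^{t-1}$, $d=d^t$ and $L'=L(m\vee d)$. Both $L(m^{t-1})$ and $L(m^t)$ are at least $L'$. By Lemmas~\ref{lem:targets} and~\ref{lem:feasible},
\[
w_t\ge\sum_i g_i,\qquad\text{where } g_i=\min\{u^{t-1}_i,u^t_i,d_i\}.
\]
Every $g_i$ is at least $\min\{b,d_i\}$ and at least $\min\{m_i,d_i,L'\}$.

At a reset, some $i$ has $\min\{m_i,d_i\}>L'\ge b$, and so $g_i\ge L'$. The other coordinates contribute at least $\beta(d)-b$. Therefore
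\[
w_t\ge L'+\beta(d)-b\ge c+\beta(d)-\beta(m\vee d)=c+\beta(m\wedge d)-\beta(m).
\]
The equality uses $\beta(m\vee d)+\beta(m\wedge d)=\beta(m)+\beta(d)$.

At a join, every $i$ has $\min\{m_i,d_i\}\le L'$, and so $g_i\ge\min\{m_i,d_i\}$. The $i$th term of $\beta(m\vee d)-\beta(m)$ is zero unless $m_i<\min\{b,d_i\}$. In that case it equals $\min\{b,d_i\}-m_i$, which is at most $g_i-\min\{m_i,d_i\}$. Summing over $i$ gives
\[
w_t\ge|m\wedge d|+\beta(m\vee d)-\beta(m),
\]
which suffices because $c\le1$.
\end{proof}

\begin{lemma}\label{lem:level}
On every demand sequence, \level{} earns at least $c\cdot\opt$.
\end{lemma}

\begin{proof}
If $d^1_i\ge b$ then $s^1_i\le d^1_i$, and otherwise $s^1_i=b$. Hence
\[
w_1=1-\sum_i(b-d^1_i)_+=1-kb+\beta(d^1)=n(n+1)b+\beta(m^1).
\]
Moreover, $\beta(m^t)\ge b$ at all times. This holds at $t=1$ because $|d^1|=1$, a join preserves it, and a reset leaves a coordinate larger than $b$. Summing Lemma~\ref{lem:step} over $t$ gives
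\[
\sw\ge(n^2+n+1)b+c\sum_{t\ge2}a_t\ge c\Big(1+\sum_{t\ge2}a_t\Big).
\]
Now apply Lemma~\ref{lem:record}.
\end{proof}

\subsection{A Matching Impossibility Result}

We first show that moving is useless as long as no vertex is requested twice.

\begin{lemma}\label{lem:segment}
Suppose that steps $t+1,\dots,t'$ request distinct vertices, which form a set $S$. Let $y\in[0,1]^V$ vanish on $S$. Then
\[
w_{t+1}+\dots+w_{t'}+\langle y,s^{t'}\rangle\le s^t(S)+\langle y,s^t\rangle,
\]
with equality if the supply does not move.
\end{lemma}

\begin{proof}
Let $f_i$ be the sum of the increases of $s_i$ in these steps. The movement cost is $\sum_if_i$, and $s_i$ never exceeds $s^t_i+f_i$. The demand served at $i\in S$ is thus at most $s^t_i+f_i$. For $i\notin S$ we have $y_is^{t'}_i\le y_is^t_i+f_i$. Add these inequalities.
\end{proof}

When $k$ is not a square, we mix lines of lengths $n$ and $n+1$. We do so in such a way that every vertex is an equally good place to wait.

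\begin{lemma}\label{lem:hard}
Fix $k$. For every $N>0$ there is a random sequence of point demands on $k$ vertices such that, as $N\to\infty$:
\begin{enumerate}
\item[(i)] every online algorithm has $\E[\sw]\le N+O(1)$;
\item[(ii)] $\E[\opt]\ge N/c(k)$;
\item[(iii)] $T/N\to k$ and $\dr/N\to k-1$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\sigma=\Big(\frac k{n+1}-n\Big)_+,\qquad \nu=\Big(n-\frac k{n+1}\Big)_+ .
\]
Both lie in $[0,1)$, and at least one of them is zero. Let $\eta=\nu/(k-n-1)$, with $\eta=0$ if $\nu=0$. If $\nu>0$ then $n\ge2$ and $k-n-1\ge1$, so $\eta\in[0,1]$. Let $\theta\in(0,1]$ solve
\begin{equation}\label{eq:balance}
\theta\,\frac{k-n^2}{n}=(1-\theta)(1+\nu).
\end{equation}

\emph{The sequence.} We maintain a set $A$ of vertices, called the \emph{line}. Initially we request $n$ distinct vertices and let them be the line.

A \emph{sweep of size $j$} requests a uniformly random vertex of $A$, followed by $j-1$ distinct uniformly random vertices outside $A$. These $j$ vertices become the new line. The \emph{order} of a sweep is the size of the line just before it.

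The sequence consists of independent choices of \emph{rounds}, each of which starts and ends with $|A|=n$.
\begin{itemize}
\item With probability $\theta$ the round is \emph{short}. It is a single sweep of size $n$.
\item Otherwise it is \emph{long}. It requests a uniformly random vertex outside $A$ and adds it to $A$. Then it performs sweeps, each of size $n+1$ with probability $\sigma$ and of size $n$ otherwise. It ends with the first sweep of size $n$.
\end{itemize}
There are always enough vertices outside $A$, since $k\ge2n$, and $k\ge2n+1$ when $\sigma>0$.

Every sweep has order $n$ or $n+1$, and the length of a round equals the sum of the orders of its sweeps. Let $\Lambda$ be the expected length of a round, $P$ its expected number of sweeps, and $W$ the expected sum of the reciprocals of their orders. We use $\lceil N/W\rceil$ rounds.

\emph{Online welfare.} Condition on the history before a round, and let $z$ be the supply outside $A$ at that moment. By Lemma~\ref{lem:segment} with $y=0$, a short round earns in expectation at most
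\begin{equation}\label{eq:short}
\frac{1-z}{n}+z\,\frac{n-1}{k-n}=\frac1n-\frac{z}{k-n}\cdot\frac{k-n^2}{n}.
\end{equation}

A sweep in a long round requests each vertex of the line with probability $1/(n+1)$. It requests each other vertex, if there is one, with probability
\[
\frac{n-1+\sigma}{k-n-1}=\frac1{n+1}+\eta.
\]
So it earns in expectation at most $1/(n+1)+\eta z'$, where $z'$ is the supply outside the line when the sweep starts. The term $\eta z'$ matters only for the first sweep, because there is no second sweep when $\eta>0$.

Apply Lemma~\ref{lem:segment} to the opening request of the long round, with $y=\eta$ outside the enlarged line and $y=0$ on it. The welfare of that step plus $\eta z'$ has expectation at most
\begin{equation}\label{eq:long}
\frac{z}{k-n}+\eta z\,\frac{k-n-1}{k-n}=\frac{z}{k-n}(1+\nu).
\end{equation}
By \eqref{eq:balance}, the terms involving $z$ in \eqref{eq:short} and \eqref{eq:long} cancel when we average over the type of the round. Thus a round earns at most $W$ in expectation, which proves (i).

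For \stay{} all these inequalities are equalities, and \stay{} earns $1/k$ per step. Hence $\Lambda=kW$. Next, $j+n(n+1)/j=2n+1$ for $j\in\{n,n+1\}$. Summing this over the orders in a round gives $\Lambda+n(n+1)W=(2n+1)P$. It follows that $P=W/c(k)$.

\emph{Offline welfare.} Suppose that a sweep starts at time $t$ with vertex $v$. As $v$ belongs to the line, it was also requested at some time $t'<t$ that is no earlier than the start of the previous sweep, if there is one. Keep the whole supply at $v$ during $[t',t]$, and otherwise do not move.

These intervals meet only at endpoints, where they prescribe the same vertex. The supply moves only to the vertex currently requested, so no step has negative welfare. The first step of every sweep earns $1$. Thus $\E[\opt]\ge PN/W=N/c(k)$, which is (ii).

\emph{Drift.} A request can equal its predecessor only at the start of a sweep. This happens with probability $1/j$ for a sweep of order $j$. So a round has expected length $kW$ and expected drift $(k-1)W$. By symmetry, the pairs (length, drift) of different rounds are independent and identically distributed. The law of large numbers gives (iii).
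\end{proof}

Combining Lemmas~\ref{lem:prices} and~\ref{lem:level} with Lemmas~\ref{lem:yao} and~\ref{lem:hard}, we obtain our main result.

\begin{theorem}\label{thm:main}
For $k\ge2$ locations at unit distances, and $n=\lfloor\sqrt k\rfloor$,
\[
R(k)=\frac{2n+1}{k+n(n+1)}.
\]
The deterministic algorithm \level{} attains this ratio, and each of its moves is an equilibrium under surge prices in $\{0,1\}$. No randomized algorithm does better, even on point demands.
\end{theorem}

Since $N$ is arbitrary, allowing an additive constant in the definition of the ratio would not change its value.

\section{Extensions}

We now impose the restrictions on drift and on demand per vertex. We read $1/(1-\delta)$ as $\infty$ when $\delta=1$. The algorithms in this section need only the two actions used in \cite{FMS}, namely $s^t=s^{t-1}$ and $s^t=d^t$.

\subsection{Point Demands with Restricted Drift}

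Let $x_1,x_2,\dots$ be the requested vertices, and set $A_1=\{x_1\}$. If $x_t\in A_{t-1}$, reset to $A_t=\{x_t\}$. Otherwise let $A_t=A_{t-1}\cup\{x_t\}$. Algorithm \sample{} sets $s^t=d^t$ with probability $1/|A_t|$, and otherwise does not move.

\begin{lemma}\label{lem:sample}
On point demands, for every integer $n\ge1$,
\[
(2n+1)\,\opt\le T+n(n+1)\,\E[\sw(\sample)].
\]
\end{lemma}

\begin{proof}
Suppose there are $P$ resets, and let $j_1,\dots,j_P$ be the sizes of the set just before them. Then $\sum_ij_i\le T-1$. The indicator vectors of the sets $A_t$ form a record whose joins have charge $0$, so $\opt\le1+P$.

By induction, \sample{} is located at a uniformly random vertex of $A_t$. Lemma~\ref{lem:basic}(a) then gives $\E[\sw]=1+\sum_i1/j_i$.

Every positive integer $j$ satisfies $(j-n)(j-n-1)\ge0$, that is, $2n+1\le j+n(n+1)/j$. Add this inequality for $j=1$ and for $j=j_1,\dots,j_P$.
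\end{proof}

\begin{theorem}\label{thm:point}
For unit distances, $k\ge2$ and $0<\delta\le1$,
\[
\Rpt(k,\delta)=c(\kappa),\qquad\text{where }\kappa=\min\{k,1/(1-\delta)\}.
\]
In particular, $\Rpt(k,\delta)=\dfrac{1-\delta}{1-2\delta/3}$ when $\delta\le\min\{3/4,\,1-1/k\}$.
\end{theorem}

\begin{proof}
Let $n=\lfloor\sqrt\kappa\rfloor$. By Lemma~\ref{lem:basic}(b), one of \stay{} and \match{}, determined by $k$ and $\delta$, earns at least $T/\kappa$. Run it with probability $\kappa/(\kappa+n(n+1))$, and run \sample{} otherwise. Lemma~\ref{lem:sample} gives the ratio $c(\kappa)$.

For the converse, write $\kappa=\alpha k_0+(1-\alpha)k_1$ with $k_0=\lfloor\kappa\rfloor$, $k_1=\lceil\kappa\rceil\le k$ and $0<\alpha<1$. Concatenate two independent sequences from Lemma~\ref{lem:hard}: one on $k_0$ vertices with parameter $\alpha N$, and one on $k_1$ vertices with parameter $(1-\alpha)N$. If $k_0=1$, a constant sequence has properties (i)--(iii).

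Every online algorithm earns at most $N+O(1)$ in expectation. Joining the two offline solutions costs at most $1$, and $1/c$ is affine on $[k_0,k_1]$. Therefore $\E[\opt]\ge N/c(\kappa)-1$. Finally, $T/N\to\kappa$ and $\dr/N\to\kappa-1\le\delta\kappa$ in $L^1$. Apply Lemma~\ref{lem:yao} and let $N\to\infty$.
\end{proof}

\subsection{Dispersed Demand}

We return to arbitrary demand vectors and let $\lambda=\max\{\rho/k,1-\delta\}$.

For an integer $h\ge2$, algorithm $\refresh(h)$ picks a period $j\in\{1,\dots,h-1\}$ with probability $2j/(h(h-1))$, and then a uniformly random residue class modulo $j$. It sets $s^t=d^t$ at time $1$ and at all times in that class. At other times it does not move.

\begin{lemma}\label{lem:refresh}
For every integer $h\ge2$,
\[
R(k,\rho,\delta)\ge\Big(\frac1{\lambda h}+\frac{h-1}2\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $C_a=\sum_{t>a}|d^{t-a}\wedge d^t|$ and $C=\sum_{a=1}^{h-1}(1-a/h)C_a$.

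Condition on the period $j$. For $1\le a\le\min\{j,t-1\}$, the time $t-a$ lies in the chosen class with probability $1/j$, and in that case $s^{t-1}=d^{t-a}$. These events are disjoint. By Lemma~\ref{lem:basic}(a), the expected welfare is at least $1+\frac1j\sum_{a\le j}C_a$. Averaging over $j$ gives
\[
\E[\sw(\refresh(h))]\ge1+\frac{2C}{h-1}.
\]

Now consider the record that resets to $m^t=d^t$ at the times $t\ge2$ of a uniformly random residue class modulo $h$, and joins at all other times. The charge of a join at time $t$ is at most the sum of $|d^{t-a}\wedge d^t|$ over those $1\le a<t$ for which none of $t-a+1,\dots,t$ is a reset. A given $a$ qualifies with probability $(1-a/h)_+$. Lemma~\ref{lem:record} yields
\[
\opt\le1+\frac{T-1}h+C\le\frac Th+\frac{h-1}2\,\E[\sw(\refresh(h))],
\]
where we used $1-1/h\le(h-1)/2$.

One of \stay{} and \match{} earns at least $\lambda T$. Choose between it and $\refresh(h)$ with probabilities proportional to $1/(\lambda h)$ and $(h-1)/2$.
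\end{proof}

In the row and column example, the offline fleet spends only about half of its time waiting for a repeated request. With many independent sources of demand it can put almost all of its time to use. This accounts for the factor $\sqrt2$ in the next lemma.

\begin{lemma}\label{lem:pool}
If $\lambda\to0$ and $\lambda k\to\infty$, then $R(k,\rho,\delta)\le(1+o(1))\sqrt{\lambda/2}$.
\end{lemma}

\begin{proof}
Let $M=\lceil\lambda k\rceil\ge\rho$ and $K=\lfloor k/M\rfloor$. Then $M,K\to\infty$, $K\le1/\lambda$ and $\lambda K\to1$. Form $M$ disjoint groups of $K$ vertices. At each of $T$ steps, every group independently requests a uniformly random one of its vertices, which receives demand $1/M$.

The expected drift of a step is $1-1/K\le1-\lambda\le\delta$. By the law of large numbers, $\E[(\dr-\delta T)_+]/T\to0$ as $T\to\infty$. By Lemma~\ref{lem:basic}(a), every online algorithm earns at most $1+T/K$ in expectation.

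Fix $\varepsilon\in(0,1/2)$ and let $\tau=\lfloor\sqrt{2(1-2\varepsilon)K}\rfloor-2$. A \emph{candidate} consists of a group and two times $t<t'\le t+\tau$ in $[1,T]$. It \emph{covers} the times in $[t,t']$. It is a \emph{link} if the group requests the same vertex at $t$ and at $t'$.

Each candidate is a link with probability $1/K$, and these events are pairwise independent. The number of candidates of one group that cover a given time is at most
\[
\sum_{j=1}^{\tau}(j+1)\le\frac{(\tau+2)^2}2\le(1-2\varepsilon)K.
\]

\emph{Accept} a link if its vertex is not requested strictly between $t$ and $t'$, and at most $M$ links cover $t$. Condition on a given candidate being a link. Then:
\begin{itemize}
\item Its vertex is requested in between with probability at most $\tau/K$.
\item The number of links of other groups that cover $t$ has mean at most $(1-2\varepsilon)M$ and variance at most $M$. It exceeds $(1-\varepsilon)M$ with probability at most $1/(\varepsilon^2M)$.
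\item The number of links of its own group that cover $t$ has mean at most $2$. It exceeds $\varepsilon M$ with probability at most $2/(\varepsilon M)$.
\end{itemize}
So the link is accepted with probability $1-o(1)$, uniformly in $T$. The expected number of accepted links is at least $(1-o(1))M(T-\tau)\tau/K$.

At most $M$ accepted links cover any one time, because all of them cover the latest of their starting times. Set $u^t_i=1/M$ if an accepted link at vertex $i$ covers $t$, and $u^t_i=0$ otherwise. Then $|u^t|\le1$.

Consider a maximal time interval on which $u_i=1/M$, and suppose it contains $j$ accepted links at $i$. They have distinct starting times, so $i$ is requested at least $j+1$ times in the interval, while $u_i$ increases at most once. By Lemma~\ref{lem:targets}, $\opt$ is at least $1/M$ times the number of accepted links.

Letting $T\to\infty$ in Lemma~\ref{lem:yao} gives $R(k,\rho,\delta)\le(1+o(1))/\tau$. As $\varepsilon$ was arbitrary, the lemma follows.
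\end{proof}

\begin{theorem}\label{thm:dispersed}
For unit distances, $1\le\rho\le k$, $0<\delta\le1$ and $\lambda=\max\{\rho/k,1-\delta\}$,
\[
\sqrt{\lambda/2}\;\le\;R(k,\rho,\delta)\;\le\;c\Big(\min\Big\{\Big\lfloor\frac{k}{\lceil\rho\rceil}\Big\rfloor,\frac1{1-\delta}\Big\}\Big)\;\le\;3\sqrt\lambda .
\]
If $\lambda\to0$ and $\lambda k\to\infty$, then $R(k,\rho,\delta)=(1+o(1))\sqrt{\lambda/2}$.
\end{theorem}

\begin{proof}
Take $h=\lceil\sqrt{2/\lambda}\,\rceil$ in Lemma~\ref{lem:refresh}. Both $1/(\lambda h)$ and $(h-1)/2$ are at most $1/\sqrt{2\lambda}$, which gives the first inequality.

Let $k'=\lfloor k/\lceil\rho\rceil\rfloor$. The second inequality is trivial if $k'=1$. Otherwise take the hard sequences of Theorem~\ref{thm:point} on $k'$ vertices, and split each vertex into $\lceil\rho\rceil$ equal parts. The drift is unchanged, the optimum does not decrease, and the online bound persists by Lemma~\ref{lem:basic}(c).

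The third inequality follows from $k'\ge k/(4\rho)$ and $c(x)\le3/\sqrt{8x}$. The last claim follows from Lemma~\ref{lem:pool}.
\end{proof}

\subsection{Arbitrary Demand with Small Drift}

For small $\delta$, Theorem~\ref{thm:point} lowers the bound $1-\delta/4$ of \cite{FMS} to $1-\delta/3$, already on two locations. Our last example shows that dispersed demand is strictly harder than point demand in this range too.

\begin{theorem}\label{thm:small}
Let $\gamma=(3+\sqrt5)/8=0.6545\ldots$ For unit distances and $0<\delta\le(\sqrt5-1)/2$,
\[
\frac{1-\delta}{1-\delta/2}\;\le\;\inf_kR(k,1,\delta)\;\le\;\limsup_{k\to\infty}R(k,1,\delta)\;\le\;\frac{1-\delta}{1-\gamma\delta}.
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:refresh} with $h=2$.

For the last, let $q=(\sqrt5-1)/2$ and $p=1-q=q^2$. Then $1-pq=2p$, $p^2=3p-1$ and $\gamma=1/(4p)$. Let $x^t_i$, for $i\in V$ and $t\in\mathbb Z$, be independent bits that equal $1$ with probability $p$. For $t=1,\dots,N$ put $d^t=x^t/|x^t|$, where a zero vector is normalized to the uniform vector. Then repeat $d^N$ until time $T=\lceil qN/\delta\rceil$. Below, $o(1)$ refers to $k,N\to\infty$.

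By the law of large numbers over the vertices, the drift of each of the steps $2,\dots,N$ tends to $pq/p=q$ in $L^1$. Thus $\E[(\dr-\delta T)_+]=o(T)$. By Lemma~\ref{lem:basic}(a), an online algorithm earns in expectation at most $p+q^k$ in each of these steps. Its expected total is therefore at most $T-qN+o(T)=(1-\delta+o(1))T$.

We define the offline solution separately at each vertex $i$, from the bit string $(x^t_i)_t$. A \emph{double} is a pair of equal adjacent bits. Between successive doubles the bits alternate. If two successive doubles are both $00$, they span a word $00(10)^j0$ with $j\ge0$. Set $z^t_i=0$ at all positions of such words, and $z^t_i=1$ elsewhere.

The word $00(10)^j0$ starts at a given position with probability $q^3(pq)^j$ and contains $j$ ones. Distinct words overlap only in zeros. Hence
\[
\Pr[x^t_i=1,\ z^t_i=0]=\sum_{j\ge0}j\,q^3(pq)^j=\frac{pq^4}{(1-pq)^2}.
\]
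A run of zeros of $z_i$ ends exactly where such a word is followed by $(10)^{j'}11$ for some $j'\ge0$. Hence
\[
\Pr[z^{t-1}_i=0,\ z^t_i=1]=\frac{p^2q^3}{(1-pq)^2}.
\]
The length of a run is $2$ plus the sum of $2j+1$ over its words. Hence
\[
\Pr[z^t_i=0]=\frac{2p^2q^3+q^3(1+pq)}{(1-pq)^2}=\frac{4pq^3}{4p^2}=q.
\]

So $z$ has the same density $p$ as $x$. Let $s^t=z^t/|z^t|$ for $t\le N$, and $s^t=d^N$ afterwards. By the law of large numbers over the vertices, for $2\le t\le N$,
\[
\E[w_t]\longrightarrow1-\frac{pq^4+p^2q^3}{p(1-pq)^2}=1-\frac{q^3}{4p^2}=1-\gamma q.
\]
Thus $\E[\opt]\ge T-\gamma qN-o(T)=(1-\gamma\delta-o(1))T$. Lemma~\ref{lem:yao} completes the proof.
\end{proof}

\section{Discussion}

For unit distances and unrestricted demand, the competitive ratio of online surge pricing is now known exactly, and point demands are a worst case. Under a drift bound they need not be. Dispersed demand lowers the ratio by a further factor of $\sqrt2$ when $\delta\to1$ and $(1-\delta)k\to\infty$, and it is also strictly harder when $\delta$ is small and $k$ is large.

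Two constants remain open. For a fixed integer $\rho\ge2$ and $k\to\infty$, the coefficient of $\sqrt{\rho/k}$ lies between $1/\sqrt2$ and $1$. For arbitrary demand on many locations, the loss in the ratio per unit of drift, as $\delta\to0$, lies between $(5-\sqrt5)/8\approx0.345$ and $1/2$.

Finally, \level{} moves only part of the fleet in a step, and so it relies on indifferent drivers following the intended equilibrium. On point demands, Theorem~\ref{thm:point} attains $c(k)$ using only the two actions of \cite{FMS}. We do not know whether these two actions suffice to attain $c(k)$ on arbitrary demand.

\end{document}
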